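# Hardness of Subset Selection on a Line beyond Exponential Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression can be solved exactly when the variables lie on a line and their covariances decay exponentially with distance. Qian, Yu and Zhou proved that their Pareto optimization method POSS solves this subclass in expected polynomial time. In this paper, we ask whether the exponential law can be relaxed. For covariances $a^{|y_i-y_j|^p}$ with fixed rational $a\in(0,1)$ and $p\in(0,2]$, we prove that finding an optimal subset is NP-hard for every $p\neq1$. We prove the same for every proper mixture of exponentials that meets a regularity and computability condition, and for exponential decay with any fixed positive rational level of measurement noise. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time computable isolation function makes POSS exact in expected polynomial time on any of these classes. The results concern exact optimization with inputs written in binary.

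## 1 Introduction

Subset selection for sparse regression asks for $k$ out of $n$ observation variables that together give the best linear prediction of another variable. The problem is NP-hard [12] and also hard to approximate [5]. Positive results are of two kinds. Some give approximation ratios that depend on parameters of the instance, such as the submodularity ratio [3]. Others give exact algorithms for special covariance structures [2, 4, 9].

A basic structure of the second kind is *Exponential Decay*, where the variables are readings of sensors at points $y_i$ of a line and have covariances $a^{|y_i-y_j|}$. Das and Kempe [2] solved it by dynamic programming. Qian, Yu and Zhou [13, Theorem 2] showed that POSS, a general-purpose evolutionary method, solves it in $O(k^2(n-k)n\log n)$ expected iterations once it is given a suitable isolation function. Their result separates POSS from greedy selection. Since the isolation function is a free parameter, one may hope that other choices would handle other decay laws.

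Lee, Gómez and Atamtürk [9] extended the shortest-path approach to block-factorizable matrices, which still have a Markov structure. The known hardness proofs do not say whether such structure is needed. Those in [5, 12] write a set system into the design matrix, and the one for Gaussian free fields in [10], which has a different objective, writes a graph into the precision matrix. With a fixed decay law on a line, a reduction has only $n$ locations with which to control all the covariances. To our knowledge, no hardness result has been published for this setting.

We prove that the exponential law is an isolated tractable case in three standard families of covariance functions (see [14]).

- Among the laws $a^{|t|^p}$ with rational $a\in(0,1)$ and $p\in(0,2]$, the problem is polynomial for $p=1$ and NP-hard for every other $p$ (Theorem 2).
- Among mixtures of exponentials that satisfy Definition 2, it is polynomial for a single exponential and NP-hard otherwise (Theorem 3).
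- Adding any fixed positive rational level of independent noise to the exponential law makes it NP-hard (Proposition 1).

The main tool is a hardness criterion that depends only on the expansion of the covariance function at zero (Theorem 1). Our reductions use numbers with polynomially many bits and produce exponentially small gaps, so they do not exclude approximation schemes.

Section 2 defines the problem, and Section 3 develops the reduction. Section 4 proves the hardness results, Section 5 applies them to POSS, and Section 6 concludes.

## 2 Subset Selection on a Line

### 2.1 The Problem

A *kernel* is an even positive semidefinite function $K$ with $K(0)=1$. We write $X(t)$ for a centered process with $Cov(X(t),X(t'))=K(t-t')$, and treat covariance as an inner product. The observation variables are $X(y_1),\dots,X(y_n)$, with covariance matrix $C$. The predicted variable $Z$ has variance 1, and we call $b_i=Cov(Z,X(y_i))$ the *target* at $y_i$. The squared multiple correlation of a subset $S$ is
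$$R^2(S)=b_S^TC_S^{-1}b_S .$$

**Definition 1** (Sparse Regression with Kernel $K$). *An instance of $\mathrm{SR}(K)$ consists of distinct rationals $y_1,\dots,y_n$ for which $C$ is nonsingular, a rational vector $b$ with $b^TC^{-1}b\le1$, an integer $k$ and a rational $\varepsilon>0$, all in binary. The task is to find $S$ with $|S|\le k$ and $R^2(S)\ge OPT-\varepsilon$, where $OPT=\max_{|S|\le k}R^2(S)$.*

The kernel is fixed and is not part of the input. The tolerance $\varepsilon$ only serves to avoid comparing irrational numbers. Hardness of $\mathrm{SR}(K)$ implies hardness of finding an optimal subset.

The condition on $b$ is exactly what is needed for $Z$ to exist. Scaling $b$ scales all values $R^2(S)$ by a common factor, so we construct arbitrary vectors $b$ and scale them down at the end.

For $K(t)=a^{|t|}$, consider selected points $y_{i_1}<\dots<y_{i_m}$ and let $\rho_j=K(y_{i_{j+1}}-y_{i_j})$. The Markov property gives
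$$R^2(S)=b_{i_1}^2+\sum_{j<m}\frac{(b_{i_{j+1}}-\rho_jb_{i_j})^2}{1-\rho_j^2}.\tag{1}$$
Thus $\mathrm{SR}(K)$ asks for a longest path with at most $k$ nodes in an acyclic graph, and can be solved in polynomial time [2].

### 2.2 Rough Kernels

**Definition 2** (Rough Kernel). *A kernel $K$ is rough if there are an integer $D\ge1$ and a rational $t_0\in(0,1]$ such that the following hold on $[0,2t_0]$.*

1. *$K(t)$ is an absolutely convergent power series in $t^{1/D}$, which begins $1-\kappa t^p$ with $\kappa>0$ and $0<p<2$.*
2. *For rational $t$, the value $K(t)$ can be computed to $m$ bits in time polynomial in $m$ and the length of $t$.*

Examples, with rational parameters, are $a^{|t|^p}$ and $(1+|t|^p)^{-\gamma}$ for $0<p<2$ and $\gamma>0$, finite mixtures of exponentials, and Matérn kernels of smoothness below 1. We put $v=1-K$. All points used with a rough kernel will lie in $(-t_0/4,t_0/4)$.

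**Conventions.** Each reduction has a constant number of stages, and each stage introduces one small parameter, say $q$. Let $\ell$ be the length of the data fixed before that stage.

- $O_*(x)$ denotes a quantity of absolute value at most $2^{\mathrm{poly}(\ell)}x$.
- $o_*(x)$ denotes $O_*(q^\gamma x)$ for some constant $\gamma>0$.

The polynomials and constants depend only on $K$, and the estimates are asserted for all $q\le2^{-\mathrm{poly}(\ell)}$. An $o_*(1)$ term can therefore be made smaller than any prescribed $2^{-\mathrm{poly}(\ell)}$ by a rational $q$ of polynomial length.

Locations are always rational. Other data are rounded to polynomially many bits at the end of each construction. This is harmless because every objective below is a quadratic form in those data, with coefficients at most exponential in a polynomial of the input length. The values $K'(t)$ and $K''(0+)$, where needed, are computed by difference quotients.

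## 3 The Reduction Method

Throughout this section, $K$ is rough. We first show that sparse regression can simulate a choice of sign at each of a set of sites. We then tie many sites into a cluster that takes a single sign and acts on the other clusters like an arbitrary differential operator. These operators supply the freedom that the locations alone lack.

### 3.1 Basic Estimates

Part (iii) below is a version of the familiar fact that increments of fractional Brownian motion at very different scales are nearly orthogonal.

**Lemma 1.**

*(i) For $0<t\le t_0$ and $d\ge0$, we have $v^{(d)}(t)/d!=\kappa\binom pd t^{p-d}+O(2^dt^{p-d+1/D})$.*

*(ii) For $N\ge2$ points with spacing at least $\Delta$, we have $\|C^{-1}\|\le N^{O(1)}\Delta^{-p}$.*

*(iii) Let $Y$ be a set of polynomially many centers with spacing at least $1/O_*(1)$. Add polynomially many points $y+z$, with $y\in Y$ and $0<|z|=O_*(q)$. Suppose that, of any two offsets $z$ at the same center, one is at most $q$ times the other in absolute value. Then every vector $u$ indexed by all these points satisfies*
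$$u^TC^{-1}u=(1+o_*(1))\Big(u_Y^TC_Y^{-1}u_Y+\sum_{y,z}\frac{(u(y+z)-u(y))^2}{2v(z)}\Big).\tag{2}$$

*Proof.* (i) Apply Cauchy's estimate to $v(t)-\kappa t^p$ on the disc of radius $t/2$ around $t$.

(ii) Let $V=\sum_lc_lX(y_l)$, and choose $j$ with $|c_j|$ largest. Put $\delta=\rho\Delta$ with $\rho\le1/2$, and let $U=2X(y_j)-X(y_j+\delta)-X(y_j-\delta)$. Then $\|U\|^2\le8v(\delta)$ and $\langle U,X(y_j)\rangle=2v(\delta)$. By (i), $\langle U,X(y_l)\rangle=O(\rho^2\Delta^p)$ for $l\ne j$. Since $p<2$, some $\rho=N^{-O(1)}$ gives both $v(\delta)\ge\kappa\delta^p/2$ and $|\langle U,V\rangle|\ge|c_j|v(\delta)$. Hence $\|V\|^2\ge\|c\|^2v(\delta)/(8N)$.

(iii) Replace $X(y+z)$ by the unit vector $(X(y+z)-X(y))/\sqrt{2v(z)}$. By (i), its covariance is

- $O(|z|^{p/2})$ with $X(y)$;
- $O_*(|z|^{1-p/2})$ with any other center, or with a normalized increment at another center;
- $O(q^{p/2}+q^{1-p/2})$ with another normalized increment at $y$, since the unnormalized covariance is $v(z)+v(z')-v(z-z')$.

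The new Gram matrix is thus $\mathrm{diag}(C_Y,I)+o_*(1)$. By (ii), this additive error is also a relative error of $o_*(1)$. Applying the same change of basis to $u$ gives Eq. (2). $\square$

We call the numbers $u(y)$ and $(u(y+z)-u(y))/\sqrt{2v(z)}$ the *coordinates* of $u$.

### 3.2 From Signs to Subsets

For distinct sites $y_1,\dots,y_N$, let $G_{ij}=K'(y_i-y_j)$ and $H_{ij}=-K''(y_i-y_j)$. Here and below we use the convention $K'(0)=K''(0)=0$. Thus $G$ is antisymmetric and $H$ is symmetric. For $w=(\beta,B)\in\mathbb R^N\times\mathbb R^N$, define the quadratic form
$$E(w)=(\beta+GB)^TC^{-1}(\beta+GB)-B^THB .$$
We write $E(w,w')$ for its symmetric bilinear form and $\circ$ for the entrywise product.

**Definition 3** (Sign Selection). *Given sites, $w=(\beta,B)$ and $\varepsilon>0$, all rational, find $x\in\{\pm1\}^N$ that maximizes $E(x\circ\beta,x\circ B)$ within additive error $\varepsilon$.*

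**Lemma 2.** *Sign Selection reduces to $\mathrm{SR}(K)$ in polynomial time.*

*Proof.* We may assume $\varepsilon<1$ and, after a small perturbation, that all $B_j\neq0$.

*Step 1: two candidates per site.* Let $\tau$ be small and $g=C\mathbf1$. For each $j$ and each sign $x_j$, create a candidate with
$$\text{location }y_j+\tau x_jB_j,\qquad\text{target }\frac{g_j}\tau+x_j\big(\beta_j+B_j(G\mathbf1)_j\big),\qquad\text{reward }-\frac{2x_j\beta_j}\tau .$$
For a set $T$ of $N$ candidates, let $F(T)$ be $R^2(T)$ plus the rewards of its members.

Suppose $T$ has one candidate per site, with signs $x$, and put $t=x\circ B$. Its covariance matrix is
$$\tilde C=C+\tau C_1+\tfrac12\tau^2C_2+O_*(\tau^3),$$
where $(C_1)_{ij}=G_{ij}(t_i-t_j)$ and $(C_2)_{ij}=-H_{ij}(t_i-t_j)^2$. We have $C_1\mathbf1=t\circ G\mathbf1-Gt$ and $\mathbf1^TC_1\mathbf1=2t^TG\mathbf1$. The target vector $b$ of $T$ therefore satisfies
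$$e:=b-\tilde C\mathbf1/\tau=x\circ\beta+Gt+O_*(\tau).$$
Substitute into the identity $b^T\tilde C^{-1}b=2\cdot\mathbf1^Tb/\tau-\mathbf1^T\tilde C\mathbf1/\tau^2+e^T\tilde C^{-1}e$. The terms of order $1/\tau$ sum to $2x^T\beta/\tau$, which the rewards cancel. Also $-\frac12\mathbf1^TC_2\mathbf1=\sum_jB_j^2(H\mathbf1)_j-t^THt$. Hence
$$F(T)=\frac{\mathbf1^TC\mathbf1}{\tau^2}+\sum_jB_j^2(H\mathbf1)_j+E(x\circ\beta,x\circ B)+O_*(\tau).\tag{3}$$
The first two terms do not depend on $x$.

Otherwise, $T$ meets only a proper subset $A$ of the sites. Apply Eq. (2) to $\tau b$, taking one selected candidate at each site of $A$ as a center. The normalized increments are $O_*(\tau^{1-p/2})$, so
$$\tau^2F(T)=g_A^TC_A^{-1}g_A+o_*(1).$$
The main term is the squared norm of the projection of $\sum_jX(y_j)$ onto the variables in $A$. The residual has coefficient 1 at a missing site, so this term is at most $\mathbf1^TC\mathbf1-\lambda_{\min}(C)$. For small $\tau$, such a set is worse by more than 1 than every set in Eq. (3). It thus suffices to maximize $F$ within $\varepsilon/2$.

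*Step 2: removing the rewards.* Fix $\tau$. Let candidate $i$ have location $\tilde y_i$, target $b_i$ and reward $\rho_i$. Choose an integer $M_0=O_*(1)$ that is at least $R^2(\text{all candidates})+\sum_i|\rho_i|$, and put $M=2M_0+2$. For small $\delta$, give each candidate a twin at $\tilde y_i+\delta$ with target
$$b_i+\sqrt{2v(\delta)(M+\rho_i)} .$$
Set $k=2N$.

For a subset $S$, let $T$ consist of the candidates whose pair meets $S$. Replacing a candidate by its twin changes its target and covariances by $o_*(1)$. Thus Eq. (2) gives
$$R^2(S)=R^2(T)+\sum_{i:\ \text{pair }i\,\subseteq\,S}(M+\rho_i)+o_*(1).$$
With fewer than $N$ complete pairs, this is at most $(N-1)M+M_0+o_*(1)$. With $N$ complete pairs, it equals $NM+F(T)+o_*(1)$, and $F(T)\ge-M_0$. Hence a subset within $\varepsilon/4$ of the optimum consists of $N$ pairs and maximizes $F$ within $\varepsilon/2$. $\square$

### 3.3 From Differential Operators to Signs

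An *operator* at $y_i$ is a functional
$$P_i[f]=\sum_{d=0}^{r+1}P_{id}\,f^{(d)}(y_i)/d!,$$
given by the list of all its coefficients. For distinct centers $Y=\{y_1,\dots,y_n\}$, put $\varphi_i(t)=P_i[K(\cdot-t)]$. Let $\bar\varphi_i\in\mathbb R^n$ have entry $\varphi_i(y_l)$ for $l\ne i$ and entry 0 for $l=i$. For $i\neq j$, define the *coupling*
$$J_{ij}=P_j[\varphi_i]-\bar\varphi_i^TC_Y^{-1}\bar\varphi_j .\tag{4}$$
It is symmetric, and bilinear in $(P_i,P_j)$.

**Lemma 3.** *Given rational centers, operators and $\varepsilon>0$, the problem of minimizing $\sum_{i\ne j}J_{ij}x_ix_j$ over $x\in\{\pm1\}^n$ within additive error $\varepsilon$ reduces to Sign Selection in polynomial time.*

Imitating a differential operator by nearby point sources with the right moments is the classical multipole idea (see, e.g., [7]). The difficulty here is that each source chooses its own sign. We must arrange that the sources of one cluster always prefer to flip together.

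*Proof.* We may assume $\varepsilon<1$ and, after a small perturbation, that $r\ge1$ and all $P_{i,r+1}\ne0$.

*Step 1: the clusters.* For $1\le m\le r$, let $\lambda_m(d)=\xi_m+\eta_md$, where
$$(\xi_m,\eta_m)=\begin{cases}(1,\,0),&p<1,\\(-3m,\,1),&p=1,\\(-mp/(p-1),\,1),&p>1.\end{cases}$$
In each case $\lambda_m(m)\ne0$ and $\lambda_m(m+1)\ne0$.

Let $q$ be small. Put $z_m=q^{r+1-m}$, $W_r=q^{-r-1}$ and $W_{m-1}=q^{-m}W_m$. For every real $d$ and $2\le m\le r$,
$$\frac{W_mz_m^d}{W_{m-1}z_{m-1}^d}=q^{m-d},\qquad W_rz_r^d=q^{d-r-1}.\tag{5}$$
Cluster $i$ consists of the center $y_i$ and the sites $y_{im}=y_i+z_m$. On it we place the functional
$$\mu_i[f]=c_{i0}f(y_i)+B_{i0}f'(y_i)+\sum_{m=1}^r\omega_{im}W_m\big(\xi_mf(y_{im})+\eta_mz_mf'(y_{im})\big).$$
We require the moments $\mu_i[(\cdot-y_i)^d]$ to equal $P_{id}$ for $0\le d\le r+1$. The site $y_{im}$ contributes $\omega_{im}W_mz_m^d\lambda_m(d)$ to moment $d$.

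For $d\ge2$, divide the equation for moment $d$ by $W_{d-1}z_{d-1}^d$. By Eq. (5), up to errors $O_*(q)$ in the matrix and the right-hand side, we obtain
$$\lambda_{d-1}(d)\,\omega_{i,d-1}+\lambda_d(d)\,\omega_{id}=0\quad(2\le d\le r),\qquad\lambda_r(r+1)\,\omega_{ir}=P_{i,r+1}.$$
This triangular system has an inverse of norm $O_*(1)$, and every entry of its solution has absolute value at least $1/O_*(1)$. So the exact system is solvable, and both $\omega_{im}$ and $1/\omega_{im}$ are $O_*(1)$. The equations for $d=0,1$ then determine $c_{i0}$ and $B_{i0}$.

Since $W_mz_m^{r+2}\le q$, Taylor's theorem gives
$$\mu_i[f]=P_i[f]+O_*(q)\sup\nolimits_{[y_i,y_i+q]}|f^{(r+2)}|.\tag{6}$$

Let $c_i$ and $B_i$ be the vectors, indexed by all sites, of the coefficients of $f$ and $f'$ in $\mu_i$. Let $\psi_i(t)=\mu_i[K(\cdot-t)]$. With our convention at zero, the values and derivatives of $\psi_i$ at the sites form the vectors
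$$\psi_i=Cc_i-GB_i,\qquad\psi_i'=Gc_i+HB_i .$$
Write $\psi_i=\beta_i+e_i$, where $\beta_i$ is supported on cluster $i$ and $e_i$ vanishes on it. Put $w_i=(\beta_i,B_i)$. The instance of Sign Selection is $w=\sum_iw_i$.

As $\beta_i+GB_i=Cc_i-e_i$, every $\hat w=(\hat\beta,\hat B)$ satisfies
$$E(w_i,\hat w)=c_i^T\hat\beta-\hat B^T\psi_i'-e_i^TC^{-1}(\hat\beta+G\hat B).\tag{7}$$

*Step 2: interaction between clusters.* For $j\ne i$, Eq. (7) gives
$$E(w_i,w_j)=-\mu_j[\psi_i]+e_i^TC^{-1}e_j .$$
By Eq. (6), near every center other than $y_i$, the derivatives of $\psi_i$ up to order $r+2$ are $O_*(1)$ and within $O_*(q)$ of those of $\varphi_i$. Applying Eq. (6) again gives $\mu_j[\psi_i]=P_j[\varphi_i]+O_*(q)$.

The vector $e_i$ equals $\bar\varphi_i+O_*(q)$ at the centers, and its normalized increments are $O_*(q^{1-p/2})$. By Eq. (2) and polarization, $e_i^TC^{-1}e_i=O_*(1)$ and $E(w_i,w_j)=-J_{ij}+o_*(1)$. Therefore
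$$E\Big(\sum_ix_iw_i\Big)=\sum_iE(w_i)-\sum_{i\ne j}J_{ij}x_ix_j+o_*(1).\tag{8}$$
It remains to prove that near-optimal signs are constant on each cluster.

*Step 3: the function $\psi_i$ on its own cluster.* Let $\pi_d=(-1)^d\binom pd$, and put
$$A_m=\sum_{d=0}^m\pi_d\lambda_m(d),\qquad A_m'=\sum_{d=0}^m(p-d)\pi_d\lambda_m(d).$$
We claim that
$$\begin{aligned}\psi_i(y_{im})&=\kappa\omega_{im}W_mz_m^p\,(A_m+o_*(1)),\\ z_m\psi_i'(y_{im})&=\kappa\omega_{im}W_mz_m^p\,(A_m'+o_*(1)).\end{aligned}\tag{9}$$

Write $\psi_i(t)=P_{i0}-\mu_i[v(t-\cdot)]$. The constant $P_{i0}$ is negligible because $W_mz_m^p\ge q^{p-2}$. The site $y_{im}$ itself contributes zero. A site $y_{il}$ with $l>m$ contributes $O_*(W_lz_l^p)=O_*(q^{2-p}W_mz_m^p)$ to both quantities.

The remaining part of $\mu_i$ sits at the center and the sites with $l<m$. Its moment of order $d\le m$ is
$$P_{id}-\sum_{l\ge m}\omega_{il}W_lz_l^d\lambda_l(d)=-\omega_{im}W_mz_m^d\,(\lambda_m(d)+O_*(q)),$$
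by Eq. (5). Expand $v(z_m-z)$ and $z_mv'(z_m-z)$ to order $m$ at $z=0$. By Lemma 1(i), the coefficients of $z^d$ are respectively
$$\kappa z_m^{p-d}(\pi_d+o_*(1))\quad\text{and}\quad\kappa z_m^{p-d}((p-d)\pi_d+o_*(1)).$$
Pairing these with the moments gives the main terms of Eq. (9). The Taylor remainders and their first derivatives vanish at the center. At a site with $l<m$ they contribute $O_*(W_lz_l^{m+1}z_m^{p-m-1})=O_*(qW_mz_m^p)$. This proves the claim.

*Step 4: the cost of breaking a cluster.* Take any choice of signs. Let $x_i$ be the sign at center $y_i$, and put $w^0=\sum_ix_iw_i$. Let $T$ be the set of pairs $(i,m)$ for which the sign at $y_{im}$ differs from $x_i$, and suppose $T\neq\emptyset$. If $\hat w=(\hat\beta,\hat B)$ is the restriction of $w^0$ to these sites, then the chosen signs have value $E(w^0-2\hat w)$.

Put
$$\sigma_m=W_m\sqrt{2\kappa z_m^p},\qquad\sigma^2=\sum_{(i,m)\in T}\sigma_m^2 .$$
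By Eq. (5), $1/\sigma_m=o_*(1)$.

We first estimate $E(\hat w)$. Up to the sign $x_i$, the pair $(i,m)$ contributes to $\hat\beta+G\hat B$ the vector
$$u(t)=\psi_i(y_{im})\,\mathbf 1[t=y_{im}]+\omega_{im}W_m\eta_mz_mK'(t-y_{im}).$$
Its value at $y_i$ is $\kappa\omega_{im}W_mz_m^p(p\eta_m+o_*(1))$. By Eq. (9), its coordinate at $y_{im}$ is therefore
$$\tfrac12\sigma_m\omega_{im}(A_m-p\eta_m+o_*(1)).$$
By Lemma 1(i), its other coordinates are bounded by $O_*(\sigma_m)$ times the following factors.

| Coordinate | Factor |
|---|---|
| the center $y_i$ | $z_m^{p/2}$ |
| $y_{il}$ with $l<m$ | $(z_l/z_m)^{1-p/2}$ |
| $y_{il}$ with $l>m$ | $(z_m/z_l)^{p/2}+(z_m/z_l)^{1-p/2}$ |
| any site of another cluster | $z_m^{1-p/2}$ |

All these factors are $o_*(1)$.

The form $\hat B^TH\hat B$ has no diagonal terms. Two sites $l<m$ of one cluster contribute $O_*(\sigma_l\sigma_m(z_l/z_m)^{1-p/2})$ to it. Two sites of different clusters contribute $O_*(\sigma_l\sigma_m(z_lz_m)^{1-p/2})$. So $\hat B^TH\hat B=o_*(\sigma^2)$, and Eq. (2) yields
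$$E(\hat w)=\frac14\sum_{(i,m)\in T}\sigma_m^2\omega_{im}^2(A_m-p\eta_m)^2+o_*(\sigma^2).$$

Next we evaluate $E(w^0,\hat w)$ by Eq. (7). The last term of Eq. (7) is $O_*(\sigma)$ by Cauchy–Schwarz. The terms of $\hat B^T\psi_i'$ outside cluster $i$ are also $O_*(\sigma)$. Both are $o_*(\sigma^2)$. The terms inside cluster $i$ are given by Eq. (9), so
$$E(w^0,\hat w)=\frac12\sum_{(i,m)\in T}\sigma_m^2\omega_{im}^2(\xi_mA_m-\eta_mA_m')+o_*(\sigma^2).$$
Since $E(w^0)-E(w^0-2\hat w)=4E(w^0,\hat w)-4E(\hat w)$, we conclude that
$$E(w^0)-E(w^0-2\hat w)=\sum_{(i,m)\in T}\sigma_m^2\omega_{im}^2\Gamma_m+o_*(\sigma^2),\tag{10}$$
where $\Gamma_m=2(\xi_mA_m-\eta_mA_m')-(A_m-p\eta_m)^2$.

*Step 5: $\Gamma_m$ is positive.* For $p=1$, we have $A_m=-1$ and $A_m'=-3m$, so $\Gamma_m=12m-4$.

For $p\ne1$, put $\Pi_m=\prod_{l=1}^m(1-p/l)$. Since $\pi_m=-p\Pi_{m-1}/m$, induction on $m$ gives
$$\sum_{d\le m}\pi_d=\Pi_m,\qquad\sum_{d\le m}d\pi_d=\frac{pm\Pi_m}{p-1},\qquad\sum_{d\le m}d(d-1)\pi_d=\frac{pm(m-1)\Pi_m}{p-2}.$$
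If $p<1$, then $A_m=\Pi_m\in(0,1)$, so $\Gamma_m=\Pi_m(2-\Pi_m)\ge(1-p)^m$. If $p>1$, then $A_m=0$ and
$$A_m'=\frac{pm(m+1-p)\Pi_m}{(p-1)^2(2-p)}=-\frac p{p-1}\prod_{l=1}^{m-1}\Big(1+\frac{2-p}l\Big).$$
In this case
$$\Gamma_m\ge\frac{2p}{p-1}-p^2=\frac{p(2-p)(p+1)}{p-1}>0 .$$

In all cases $\omega_{im}^2\Gamma_m\ge1/O_*(1)$, so the loss in Eq. (10) exceeds 1 for small $q$. Any solution of Sign Selection with error $\varepsilon/2$ is therefore constant on clusters, and Eq. (8) completes the proof. $\square$

## 4 Hardness of Sparse Regression

### 4.1 On General Rough Kernels

Theorem 1 reads hardness off the expansion of the kernel at zero.

**Theorem 1.** *Let $K$ be rough. Then $\mathrm{SR}(K)$ is NP-hard if either*

*(a) the expansion of $K$ contains a non-integer power of $t$; or*

*(b) it contains only integer powers, and $K^{(4)}(0+)>K''(0+)^2$.*

We use the standard formulation of Partition as a spin system with rank-one couplings (see, e.g., [11]). For this we need operators whose couplings are all nearly equal, however the centers are ordered on the line. Lemma 4 provides them.

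**Lemma 4.** *Assume (a) or (b). For all large $n$ and rational $\varepsilon\in(0,1)$, one can compute in time $\mathrm{poly}(n,\log(1/\varepsilon))$ centers and operators such that $|J_{ij}-\Lambda|\le\varepsilon\Lambda$ for all $i\ne j$, where $\Lambda\ge2^{-\mathrm{poly}(n,\log(1/\varepsilon))}$.*

*Proof.* *Case (b).* Here $p=1$. Write $\kappa_d=K^{(d)}(0+)$. For small $h$, take $y_i=ih$ and $P_i[f]=f''(y_i)-\kappa_2f(y_i)$. Then $\bar\varphi_i=O_*(h)$, and
$$P_j[\varphi_i]=(K^{(4)}-2\kappa_2K''+\kappa_2^2K)(y_i-y_j)=\kappa_4-\kappa_2^2+O_*(h).$$
Lemma 1(ii) gives $\|C_Y^{-1}\|=O_*(1/h)$. Hence $J_{ij}=\kappa_4-\kappa_2^2+O_*(h)$, as required.

*Case (a).* Let $\kappa't^s$ be the first nonzero term with a non-integer exponent. Then $s\ge p$, and we may assume $n\ge s$. We first construct operators for the function $|t-t'|^s$, using the expansion
$$|t-t'|^s=\sum_{d\ge0}\chi_d\,t^d\,t'^{\,s-d}\quad(0<t<t'),\qquad\chi_d=(-1)^d\binom sd .\tag{11}$$
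This series may be differentiated termwise. The $\chi_d$ are bounded. Because $s$ is not an integer, they are nonzero, and $1/\chi_d=O_*(1)$ for $d\le\mathrm{poly}(n)$.

Let $q$ be small, $t_i=q^{-i}$ and $L=7n^2$. Define
$$U(z)=z^n\prod_{l=1}^n(z-1/t_l),\qquad V(z)=\pm z^{2n}\prod_{l=1}^n(1-z/t_l),$$
where the sign is that of $\kappa'\chi_{2n}$. Their coefficients $U_d,V_d$ are at most $2^n$ in absolute value and vanish for $d>3n$. The only degree present in both polynomials is $2n$, and $U_{2n}V_{2n}=\pm1$.

Let $\mathcal L_i[f]=\big(Q_i(t\frac{d}{dt})f\big)(t_i)$ for a polynomial $Q_i$, so that $\mathcal L_i[t^\gamma]=Q_i(\gamma)t_i^\gamma$. The $2L+2$ numbers $d$ and $s-d$, for $0\le d\le L$, are separated by a positive constant. Interpolation therefore gives $Q_i$ of degree at most $2L+1$ with
$$\chi_d\,\mathcal L_i[t^d]=U_d,\qquad\chi_d\,\mathcal L_i[t^{s-d}]=V_d\qquad(0\le d\le L).$$
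The interpolated values are $O_*(q^{-3n^2})$, and hence so are the coefficients of $Q_i$.

Now apply one or two of these operators to Eq. (11), with $t,t'$ at two distinct points among $t_1,\dots,t_n$. The terms with $d>L$ total at most
$$O_*(q^{-6n^2-ns})\sum_{d>L}d^{4L+2}q^d=O_*(q).$$
The terms with $d\le L$ sum to

- $t_j^sU(1/t_j)=0$ for $\mathcal L_i[|\cdot-t_j|^s]$ with $j>i$;
- $V(t_j)=0$ for $\mathcal L_i[|\cdot-t_j|^s]$ with $j<i$;
- $\sum_dU_dV_d/\chi_d=\pm1/\chi_{2n}$ when $\mathcal L_i$ acts on $t$ and $\mathcal L_j$ on $t'$, with $i<j$.

Given $\varepsilon'\in(0,1)$, we can thus fix $q$ so that, for all $i\ne j$,
$$\big|\kappa'\mathcal L_i[|\cdot-t_j|^s]\big|\le\varepsilon',\qquad\Big|\kappa'\mathcal L_i\mathcal L_j|t-t'|^s-|\kappa'/\chi_{2n}|\Big|\le\varepsilon' .$$

Finally, let $h$ be small, and put $y_i=ht_i$ and $P_i[f]=\mathcal L_i[f(h\,\cdot)]$. For $t>0$, the kernel $K(t)$ is the sum of a polynomial of degree less than $s$, the term $\kappa't^s$, and a remainder. As in Lemma 1(i), the $d$-th derivative of the remainder is $O(2^dd!\,t^{s+1/D-d})$. Each $P_i$ annihilates the polynomial part, because $U_d=0$ for $d<n$. With $\Lambda=h^s|\kappa'/\chi_{2n}|$, it follows for small $h$ that
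$$|\varphi_i(y_j)|\le2\varepsilon'h^s,\qquad|P_j[\varphi_i]-\Lambda|\le2\varepsilon'h^s .$$
The centers have spacing at least $h$, so $\|C_Y^{-1}\|\le n^{O(1)}h^{-p}\le n^{O(1)}h^{-s}$. Eq. (4) now gives $|J_{ij}-\Lambda|\le n^{O(1)}\varepsilon'h^s$. Choosing $\varepsilon'=\varepsilon/n^{O(1)}$ proves the lemma. $\square$

**Proof of Theorem 1.** Partition asks whether given positive integers $\alpha_1,\dots,\alpha_n$ admit signs with $\sum_i\alpha_ix_i=0$. It is NP-complete [6]. Apply Lemma 4 with $\varepsilon=1/(4(\sum_i\alpha_i)^2)$, and replace each $P_i$ by $\alpha_iP_i$. For every $x$, the new couplings satisfy
$$\Big|\frac1\Lambda\sum_{i\ne j}J_{ij}x_ix_j-\Big(\sum_i\alpha_ix_i\Big)^2+\sum_i\alpha_i^2\Big|\le\frac14 .$$
If a partition exists, any minimizer within additive error $\Lambda/4$ has $(\sum_i\alpha_ix_i)^2\le3/4$, and so is a partition. By Lemmas 3 and 2, finding such a minimizer reduces to $\mathrm{SR}(K)$. $\square$

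The exponential kernel lies exactly on the boundary of this criterion. Its expansion has only integer powers, and $K^{(4)}(0+)=K''(0+)^2$. In contrast, case (a) covers every Matérn kernel with rational parameters and smoothness $\nu\in(0,1)\setminus\{1/2\}$, since there $p=2\nu$.

### 4.2 On the Powered Exponential Subclass

Changing the exponent in the definition of Exponential Decay gives the function $a^{|t|^p}$, which is a kernel for $0<p\le2$. Theorem 2 classifies this family.

**Theorem 2.** *Fix rationals $a\in(0,1)$ and $p\in(0,2]$, and let $K(t)=a^{|t|^p}$. Then $\mathrm{SR}(K)$ is solvable in polynomial time if $p=1$, and is NP-hard otherwise.*

The endpoint $p=2$ is not rough and needs a separate argument. We reduce from *Cardinality Subset Sum*: given distinct positive integers $\alpha_1,\dots,\alpha_n$ and positive integers $k\le n$ and $\Theta$, decide whether some set $S$ of size $k$ has $\alpha(S):=\sum_{j\in S}\alpha_j=\Theta$. This problem is NP-hard by the usual reduction from Exact Cover by 3-Sets [6], which reads the incidence vectors of the $n$ triples as numbers in base $n+1$. Lemma 5 adapts the encoding of subset sums as polynomial coefficients that is used for Reed–Solomon codes [1, 8].

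**Lemma 5.** *For rational $a\in(0,1)$ and $K(t)=a^{t^2}$, the problem $\mathrm{SR}(K)$ is NP-hard.*

*Proof.* Write $a=e^{-\kappa}$. With orthonormal variables $\zeta_m$ and $\gamma_m=\sqrt{(2\kappa)^m/m!}$, we can take
$$X(t)=e^{-\kappa t^2}F(t),\qquad F(t)=\sum_{m\ge0}\gamma_mt^m\zeta_m .$$
For small $h$, put $y_j=h\alpha_j$ and $Z=\gamma_{k-1}\zeta_{k-1}+h\Theta\gamma_k\zeta_k$. Both $\|Z\|$ and its inverse are $O_*(1)$, so normalizing $Z$ does not affect the estimates below. Since $R^2$ is monotone, it suffices to consider sets $S$ of size $k$.

The divided difference of $F$ at the points of $S$ lies in the span of the selected variables. It equals
$$\gamma_{k-1}\zeta_{k-1}+h\alpha(S)\gamma_k\zeta_k+O_*(h^2).$$
So if $\alpha(S)=\Theta$, then $1-R^2(S)=O_*(h^4)$.

Conversely, write $\prod_{j\in S}(t-y_j)=\sum_me_mt^m$, and let $N=\sum_me_m\zeta_m/\gamma_m$. This vector has norm $O_*(1)$ and is orthogonal to all selected variables. Moreover, $\langle N,Z\rangle=h(\Theta-\alpha(S))$. So if $\alpha(S)\ne\Theta$, then $1-R^2(S)\ge h^2/O_*(1)$. Small $h$ separates the two cases.

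The same construction, applied to the Lagrange polynomials of $y_1,\dots,y_n$, gives vectors biorthogonal to the $F(y_j)$. Hence $\|C^{-1}\|=O_*(h^{-2n})$, and the targets may be rounded. $\square$

**Proof of Theorem 2.** For $p=1$, use Eq. (1). For $p=2$, use Lemma 5. For every other $p$, the kernel is rough and its expansion contains the non-integer power $t^p$, so Theorem 1(a) applies. $\square$

### 4.3 On Mixtures and Measurement Noise

A signal made of independent components with different exponential rates has a mixture of exponentials as its kernel. Two rates already make the problem hard.

**Theorem 3.** *Let $K(t)=\int e^{-u|t|}\,d\nu(u)$ be rough, where $\nu$ is a probability measure on $[0,\infty)$. Then $\mathrm{SR}(K)$ is solvable in polynomial time if $\nu$ is a point mass, and is NP-hard otherwise.*

*Proof.* A point mass is covered by Eq. (1), so suppose $\nu$ is not one. If the expansion of $K$ has a non-integer power, apply Theorem 1(a). Otherwise, monotone convergence gives $K''(0+)=\int u^2d\nu$ and $K^{(4)}(0+)=\int u^4d\nu$. Then $K^{(4)}(0+)-K''(0+)^2$ is the variance of $u^2$ under $\nu$, which is positive. Theorem 1(b) applies. $\square$

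Theorem 3 includes the power laws $(1+|t|)^{-\gamma}$ for all rational $\gamma>0$. We finally keep a single exponential, but add independent noise to each sensor.

**Proposition 1.** *Fix rationals $a,\theta\in(0,1)$. Let $K(0)=1$ and $K(t)=\theta a^{|t|}$ for $t\ne0$. Then $\mathrm{SR}(K)$ is NP-hard.*

*Proof.* Here $C=(1-\theta)I+\theta C^0$, where $C^0_{ij}=a^{|y_i-y_j|}$. We may use this formula with coinciding locations and separate them slightly at the end, because $C$ is Lipschitz in the locations and $C\succeq(1-\theta)I$.

Given an instance of Cardinality Subset Sum, put $d_j=k\alpha_j-\Theta$. We must decide whether some set $U$ of size $k$ has $d(U)=0$. Place two variables at each point $jh$, with targets $d_j\pm\sqrt{M^2-d_j^2}$. Use the budget $2k$. By monotonicity, it suffices to consider sets of exactly this size.

Suppose $S$ consists of the $k$ pairs indexed by $U$. The part of $b_S$ that is antisymmetric within pairs is an eigenvector of $C_S$ with eigenvalue $1-\theta$. On the symmetric part, use $C_S=(1-\theta)I+\theta\mathbf1\mathbf1^T+O_*(h)$. This gives, uniformly in $M$,
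$$(1-\theta)R^2(S)=2kM^2-\frac{4\theta\,d(U)^2}{1-\theta+2k\theta}+O_*(h).$$
Fix $h$ small enough to separate $d(U)=0$ from $|d(U)|\ge1$.

Now suppose $S$ contains an unpaired variable. Write $b_S=Mx+O_*(1)$ with $x\in\{\pm1\}^S$. The eigenvalues of $C_S$ are at most $2k$, so
$$(1-\theta)C_S^{-1}\preceq I-\theta C^0_S/(2k).$$
Summing $x$ over each location gives a nonzero integer vector. Lemma 1(ii) for the exponential kernel then shows $x^TC^0_Sx\ge1/O_*(1)$. Hence
$$(1-\theta)R^2(S)\le2kM^2-M^2/O_*(1)+O_*(M).$$
For a large $M$ of polynomial length, such a set is worse by more than 1 than every union of $k$ pairs. $\square$

## 5 Consequences for POSS

POSS [13] maintains an archive of subsets. In each iteration, it picks an archived subset at random and flips the membership of each variable with probability $1/n$. It then updates the archive by Pareto dominance in $R^2$ and size, comparing only subsets on which the *isolation function* takes the same value. For Exponential Decay, the smallest selected index is a sufficient isolation function. Theorem 4 shows that it has no counterpart for the kernels above, even if POSS may compare real numbers exactly.

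**Theorem 4.** *Let $K$ be any kernel shown to be hard in Section 4. Suppose that some isolation function, computable in polynomial time from the instance and the subset, lets POSS find an optimal subset on every instance of $\mathrm{SR}(K)$ in an expected number of iterations polynomial in the input length. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take an instance produced by our reductions, scaled so that $b^TC^{-1}b\le1/2$. It has $\|C^{-1}\|=O_*(1)$, so each $R^2(S)$ can be computed to polynomially many bits in polynomial time.

Add to each $b_j$ an independent uniform element of $\{\rho,2\rho,\dots,8^{n+1}\rho\}$. Choose $\rho$ of polynomial length so that the instance stays valid and every $R^2(S)$ changes by less than $\varepsilon/2$.

Consider two different sets $S,S'$, say with $j\in S\setminus S'$. The difference $R^2(S)-R^2(S')$ is a quadratic in $b_j$ with leading coefficient $(C_S^{-1})_{jj}\ge1$. Its absolute value is below $\rho^2/4$ only if $b_j$ is at distance less than $\rho/2$ from one of its two complex roots. This holds for at most two of the possible values of $b_j$.

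By a union bound over at most $4^n$ pairs, all values of distinct sets are separated by $\rho^2/4$ with probability at least $7/8$. In that event, each iteration of POSS can be simulated in polynomial time.

Run the simulation for eight times the assumed bound on the expected number of iterations. Once an optimal subset is found, the archive always contains one. By Markov's inequality, we obtain an optimum of the perturbed instance with probability at least $3/4$. This subset is within $\varepsilon$ of the original optimum, so it decides an NP-hard problem. $\square$

## 6 Conclusion

In this paper, we study how far the exact guarantee of POSS for Exponential Decay can be extended to other covariance laws on a line. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable isolation function extends it to another rational exponent $p\in(0,2]$, to a proper mixture of exponentials satisfying Definition 2, or to noisy measurements. The obstacle applies to all efficient algorithms, since each of these problems is NP-hard.

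Our results do not classify all kernels. They leave open the smooth kernels other than the Gaussian, and the non-exponential rough kernels that have only integer powers and satisfy $K^{(4)}(0+)\le K''(0+)^2$. Our constructions also use points that are exponentially close together, so they do not settle the case of sensors with a fixed minimum spacing.
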